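# The Best Possible Sandwich for Influence Minimization via Node Blocking

Claude

*Autonomous unpublished manuscript*

## Abstract

In *Influence Minimization* (IMIN), one blocks $k$ nodes so as to protect as many nodes as possible, in expectation, from an independent cascade. Sandwich algorithms enclose this objective between two submodular functions, one sampled realization at a time, and use the upper one to certify the quality of their answer. We determine the best such sandwich. The dominator lower bound of Wang et al. is pointwise optimal. On the upper side, the smallest certificate that any choice of submodular functions can give equals the value of a shortest-path relaxation. We estimate this value within $1+\epsilon$, in the time of a recent reverse-sampling algorithm up to a logarithmic factor and without storing samples. Every bound that does not consult the propagation probabilities, which includes those used in sandwich algorithms for IMIN so far, can be worse by a factor $\Omega(n/(k\log n))$. Finally, we prove an unconditional limit. On some undirected networks with uniform probabilities, even the best sandwich cannot rule out that $k$ blockers protect almost every node, although $n^ck$ blockers protect a vanishing fraction. This gives a polynomial bicriteria integrality gap for the standard linear program of epidemic control.

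## 1 Introduction

Removing a few accounts is a direct way to slow the spread of misinformation in a social network. The resulting problem, IMIN, is APX-hard under the independent cascade model, and its objective is not submodular [2]. The cause is the *combination effect*: several blockers may jointly protect a node that none of them protects alone.

Wang et al. [1] applied the Sandwich framework [6] to this problem. Their algorithm SandIMIN maximizes a submodular lower bound $D^L$ and a submodular upper bound $D^U$. The second maximization produces a number that is at least the optimum. We call such a number a *certificate*, because dividing the value of a solution by it gives a guaranteed approximation ratio.

Later work tightened this certificate. CBFM [3] charges each infected node to one shortest path instead of all paths. RF-S [4] estimates the same bounds by reverse sampling. SIG [5] averages a shortest-path bound over the edges leaving the seeds and mixes several linearizations of it.

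In this paper, we ask where this sequence of improvements ends. *Among all submodular bounds that hold realization by realization, which are the best, and how good are they?* Our contributions are as follows.

- **Optimal bounds.** No lower bound of this kind exceeds $D^L$ on any set. The best certificate is exactly the value $F_k$ of a shortest-path relaxation. One upper bound is within a factor $e$ of $F_k$ for all budgets simultaneously (Theorems 3.1–3.3).
- **Separation from existing bounds.** The certificates of [1, 3, 4, 5] can exceed the optimum by a factor $\Omega(n/(k\log n))$ on networks where $F_k$ exceeds it by a factor at most 2. A polynomial separation also holds in the weighted cascade model (Theorem 3.4, Example 3.5).
- **Estimation.** We approximate $F_k$ within $1+O(\epsilon)$ from $O(nk\log n/(\epsilon^2F_k))$ reverse samples, with one run of Dijkstra's algorithm on each (Theorem 4.1).
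- **A limit for the framework.** Even $F_k$ can be wrong by polynomial factors in the objective and the budget at once. This persists if bounds may pool polynomially many realizations and need only hold on feasible sets (Theorem 5.2, Corollary 5.4).

*The paper is theoretical and reports no experiments. The proofs are given in the appendix.*

## 2 Preliminaries

This section defines the problem and the class of bounds that we optimize over.

### 2.1 Problem Definition

Let $G=(V,E)$ be a directed graph with $n$ nodes, a probability on each edge, and a seed set $S$.

**Diffusion model.** We use the live-edge form of the independent cascade model [7]. A *realization* $\phi$ keeps each edge independently with its probability. Let $R_\phi$ be the set of non-seed nodes reachable from $S$ in $\phi$. A *path to $v$* is a simple path in $\phi$ from a seed to $v$ that meets no other seed. We identify it with its set of non-seed nodes, which includes $v$. In the *weighted cascade* model, each edge into $v$ has probability $1/\mathrm{indeg}(v)$. An undirected edge stands for two opposite edges.

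**Problem statement.** A set $B\subseteq V\setminus S$ *protects* $v\in R_\phi$ if it meets every path to $v$. Let $D_\phi(B)$ be the number of protected nodes. For a budget $1\le k\le|V\setminus S|$, put
$$D(B)=\mathbb E\,D_\phi(B),\qquad \mathrm{OPT}_k=\max_{|B|\le k}D(B).$$
We assume $\mathrm{OPT}_k>0$. For a nonnegative vector $w$ on $V\setminus S$, we write $w(B)=\sum_{b\in B}w(b)$, and $\mathrm{Top}_k(w)$ for the sum of its $k$ largest entries.

### 2.2 Existing Bounds Revisited

**Bounding functions.** The lower bound of [1] is $D^L=\mathbb E\,D^L_\phi$. Here $D^L_\phi(B)$ counts the nodes protected by some single member of $B$, that is, the nodes in the dominator subtrees of $B$. The upper bound $D^U$ counts the nodes reachable from $B\cap R_\phi$ inside $R_\phi$.

A *path bound* chooses one path to each $v\in R_\phi$, possibly at random, and counts the expected number of chosen paths that meet $B$. It lies between $D$ and $D^U$. The bounds of [3, 5] choose paths with the fewest edges. All of these upper bounds belong to the following class.

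**Definition 2.1 (Sample-wise upper bound).** A *sample-wise upper bound* is a function $U=\mathbb E\,U_\phi$ in which every $U_\phi$ is monotone, submodular and at least $D_\phi$ on all sets. The functions $U_\phi$ may depend arbitrarily on the instance and need not be efficiently computable.

**Certificates.** Write $U(b\mid A)=U(A\cup\{b\})-U(A)$. Every monotone submodular $U$ satisfies [8]
$$U(B)\le U(A)+\sum_{b\in B}U(b\mid A)\qquad\text{for all }A,B. \tag{1}$$

**Definition 2.2 (Certificate).** The *certificate* of $U$ at budget $k$ is
$$\mathrm{cert}_k(U)=\min_{\mathcal A}\Big\{\mathbb E_{A\sim\mathcal A}U(A)+\mathrm{Top}_k\big(\mathbb E_{A\sim\mathcal A}U(\cdot\mid A)\big)\Big\},$$
where $\mathcal A$ ranges over distributions on sets.

If $U\ge D$, then (1) gives $\mathrm{cert}_k(U)\ge\max_{|B|\le k}U(B)\ge\mathrm{OPT}_k$. Up to sampling error, $\mathrm{cert}_k(U)$ is at least as tight as the numbers that algorithms extract from $U$. The online bound of [9] uses a single set $A$, and SIG mixes two. SandIMIN uses the greedy set $B_U$. Taking for $A$ the successive greedy prefixes, the usual recurrence gives
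$$U(B_U)\ge(1-1/e)\,\mathrm{cert}_k(U). \tag{2}$$

**Limitations.** Each existing bound picks its paths by a fixed rule. It may therefore charge many infections to a node that the cascade could easily avoid. It is also unclear whether general submodular functions could do better than paths.

## 3 Optimal Sandwich Bounds

We treat the lower bound in Section 3.1 and the upper bound in Section 3.2. Section 3.3 compares the result with existing bounds.

### 3.1 Lower Bound

The bound $D^L$ discards the combination effect entirely. Within a realization, submodularity leaves no other choice.

**Theorem 3.1.** *If $L_\phi$ is nonnegative, submodular and at most $D_\phi$ on all sets, then $L_\phi(B)\le D^L_\phi(B)$ for every $B$.*

### 3.2 Upper Bound

There is no pointwise least upper bound. Suppose the seed reaches $t$ through two parallel nodes $a$ and $b$. One path bound has $U(\{a\})=1$ and another has $U(\{b\})=1$. No submodular upper bound can satisfy both, since $D(\{a,b\})=3$. We therefore compare upper bounds by their certificates.

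Give each non-seed node a *price* $x(b)\ge0$. Let $d^x_\phi(v)$ be the least total price of a path to $v$, and define
$$F(x)=\mathbb E\sum_{v\in R_\phi}\min\{1,d^x_\phi(v)\},\qquad F_k=\max\Big\{F(x):x\ge0,\ \sum_bx(b)\le k\Big\}.$$
The function $F$ is concave, and lowering prices above 1 to 1 does not change it. This is the path relaxation from epidemic control [10, 11], written in terms of protected nodes.

Its dual objects are *routings*. For each pair $(\phi,v)$ with $v\in R_\phi$, a routing $\pi$ makes a random choice: it either selects a path to $v$ or gives the pair up. Let $a_\pi$ be the expected number of nodes given up. Let $w_\pi(b)$, the *load* of $b$, be the expected number of selected paths containing $b$.

**Theorem 3.2.** *For every instance,*
$$\min_U\mathrm{cert}_k(U)=F_k=\min_\pi\Big\{a_\pi+k\max_bw_\pi(b)\Big\},$$
*where $U$ ranges over all sample-wise upper bounds. Moreover, some path bound satisfies $\max_{|B|\le k}U(B)\le F_k$.*

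By (2), every sample-wise upper bound has $\max_{|B|\le k}U(B)\ge(1-1/e)F_k$. Thus even exact maximization of the best bound would improve on $F_k$ by at most a constant factor.

The optimal routing depends on $k$, whereas the existing bounds do not. Removing this dependence also costs only a constant.

**Theorem 3.3.** *Every network has a path bound $U$ such that $\max_{|B|\le k}U(B)\le e\,F_k$ for all $k$ simultaneously.*

### 3.3 Comparison with Existing Bounds

Call a rule for constructing sample-wise upper bounds *oblivious* if $U_\phi$ depends on the graph, $S$, $k$ and $\phi$, but not on the edge probabilities. The rules of [1, 3, 4, 5] are oblivious. SIG uses the probabilities to average over realizations, but not to select paths.

**Theorem 3.4.** *For every oblivious rule, every $N\ge4$ and every $k\le N$, there is a network with $2N+1$ nodes on which*
$$k\le\mathrm{OPT}_k\le F_k\le2k\qquad\text{but}\qquad\mathrm{cert}_k(U)\ge\frac N{1+\ln N}.$$

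The trivial certificate $\mathbb E|R_\phi|$ is always within $n/k$ of the optimum, because one can block the $k$ nodes most likely to be reached. In the worst case, oblivious rules improve on it by only a logarithmic factor.

The next example separates the existing bounds from $F_k$ in the model used for the experiments of [1].

**Example 3.5 (Weighted cascade).** Let the seed point to the root $\rho$ of a complete 4-ary out-tree of height $j$. Connect the seed to every other tree node by a private path with $j+1$ inner nodes. The two edges entering a non-root tree node have probability $1/2$, and all other edges have probability 1. There are $n=\Theta(j4^j)$ nodes.

Whenever the tree path to a node is live, it is the unique path with the fewest edges. Hence all the bounds above have $U(\{\rho\})\ge4^j2^{-j}=2^j$.

Now route each reached node backwards, taking the private edge whenever it is live. A node $i$ levels below a tree node $u$ is routed through $u$ with probability at most $4^{-i}$. So tree nodes have load at most $j+1$, and private nodes have load at most $2(j+1)$. For $k\le4^j$, blocking the first nodes of $k$ private paths protects at least $k(j+1)$ nodes. Therefore
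$$k(j+1)\le\mathrm{OPT}_k\le F_k\le2k(j+1),$$
while the existing certificates are too large by a factor $\Omega(\sqrt n/(k\log^{3/2}n))$.

## 4 Certificate Estimation

The program defining $F_k$ involves exponentially many realizations. We avoid writing it down by learning the prices while sampling. Each sampled node takes its cheapest path, and the nodes on that path become more expensive. A node whose cheapest path costs at least 1 is given up.

> **Algorithm 1: Priced Sampling**
>
> **Input:** $G$, $S$, $k$, and parameters $0<\epsilon\le1/10$, $0<\delta<1$. **Output:** a certificate $C$.
>
> 1. Set $z(b)\leftarrow1$ for all $b\in V\setminus S$, and $Z\leftarrow\sum_bz(b)$.
> 2. Set $Y\leftarrow0$, $\theta\leftarrow0$ and $\Lambda\leftarrow(k\ln n+4\ln(2/\delta))/\epsilon^2$.
> 3. While $Y<\Lambda$:
>    - Increase $\theta$ by 1. The current prices are $x=kz/Z$.
>    - Draw $v\in V$ uniformly, and reveal a fresh realization $\phi$ by reverse search from $v$.
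>    - If $v\in R_\phi$, find a cheapest path $P$ to $v$ and add $\min\{1,x(P)\}$ to $Y$.
>    - If $v\in R_\phi$ and $x(P)<1$, multiply $z(b)$ by $1+\epsilon$ for each $b\in P$, and update $Z$.
> 4. Return $C=\dfrac{(1+\epsilon)(1+2\epsilon)}{1-\epsilon}\cdot\dfrac{n\Lambda}\theta$.

Let $\omega$ be the expected number of nodes and edges examined by one reverse search. Let $\bar x$ be the average of the $\theta$ price vectors used. We count arithmetic operations at unit cost.

**Theorem 4.1.** *With probability at least $1-\delta$,*
$$\mathrm{OPT}_k\le F_k\le C\le(1+7\epsilon)F(\bar x)\le(1+7\epsilon)F_k.$$
*The algorithm uses linear space. Its expected running time is*
$$O\!\left(\frac{(k\ln n+\ln(1/\delta))\,n\,\omega\log n}{\epsilon^2F_k}+n\right).$$

**Discussion.** The time bound of RF-S [4] has the same form. It has an inverse Ackermann factor in place of $\log n$, and $\max_{|B|\le k}D^L(B)\le F_k$ in the denominator. So the optimal certificate costs at most one extra logarithmic factor in the time bound.

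The output certifies the ratio $D(B)/C$ for any feasible $B$, whichever algorithm produced it. Priced Sampling improves the certificate, and we do not claim that it finds better blockers.

## 5 Limits of Sandwich Certificates

It remains to ask how far $F_k$ can be from the optimum. Some loss is unavoidable for any submodular bound, because $\mathrm{OPT}_k$ need not be concave in $k$. Its concave envelope is
$$\overline{\mathrm{OPT}}_k=\max\{\mathbb E\,D(B):B\text{ a random set with }\mathbb E|B|\le k\}.$$

**Proposition 5.1.** *The minimum of $\mathrm{cert}_k(U)$ over all monotone submodular $U\ge D$, sample-wise or not, is $\overline{\mathrm{OPT}}_k$. If all edge probabilities are 0 or 1, then $F_k=\overline{\mathrm{OPT}}_k$.*

In deterministic networks, then, $F_k$ is achieved by spending the budget on average. When realizations contain polynomially many paths in expectation, Babay et al. [11] round the relaxation with a logarithmic increase in budget. In general, a polynomial increase may not be enough.

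**Theorem 5.2.** *There is a constant $c>0$ with the following property. For every $p\in(0,1)$ there are arbitrarily large undirected networks, with one seed and all probabilities equal to $p$, and budgets $k$, such that*
$$F_k\ge n-n^{1-c}\qquad\text{and}\qquad D(B)\le n^{1-c}\ \text{ whenever }|B|\le n^ck.$$

In these networks $\overline{\mathrm{OPT}}_k\le2n^{1-c}$ by Markov's inequality. Requiring submodularity sample by sample therefore costs a polynomial factor. The theorem also shows that no analysis against the relaxation of [10, 11] can give an $(n^{o(1)},n^{o(1)})$ bicriteria approximation for minimizing the expected spread by node blocking.

**Construction.** A *gadget* is an undirected multigraph with two terminals, whose edges are *switches* and *coins*. Switches can be priced or removed. Coins are open independently at random. Paths may use open coins and switches that have not been removed. A gadget has *type* $(a,b,\eta)$ if both of the following hold.

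- **(F)** There are switch prices of total at most $a$ such that, when coins are open with probability $1/2$, with probability at least $1-\eta$ every path between the terminals costs at least 1.
- **(R)** After any fixed set of fewer than $b$ switches is removed, and when coins are open with probability $0.49$, the terminals are connected with probability at least $1-\eta$.

A single switch has type $(1,1,0)$. Given a gadget $H$, a *cell* is a copy of $H$ in parallel with a coin, and a *chain* is $r$ cells in series. Let $J_r(H)$ consist of $M=\lceil e^{0.23r}\rceil$ chains in parallel.

When $H$ is a switch, the switches with closed coins are the dominators of their chain. They form a random set, and all the chains must be cut together. Small prices suffice because every chain has many dominators. A blocker set, in contrast, must guess where they are. Nesting the construction multiplies this loss.

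**Lemma 5.3.** *If $H$ has type $(a,b,0.01)$, then $J_r(H)$ has type $\big(8Ma,\ rMb/8,\ 2e^{-0.04r}\big)$.*

**Larger classes of bounds.** One could weaken Definition 2.1 in two ways: ask for submodularity only after pooling several realizations, or ask for the upper bound only on feasible sets. Neither avoids the gap.

**Corollary 5.4.** *In the networks of Theorem 5.2, let $K=\lceil n^{c/2}\rceil k$, and let $\Phi=(\phi_1,\dots,\phi_t)$ be $t\le n^{c/4}$ independent realizations. Suppose $U=\mathbb E\,U_\Phi$, where each $U_\Phi$ is nonnegative, monotone and submodular, and $U_\Phi(B)\ge\frac1t\sum_iD_{\phi_i}(B)$ for $|B|\le K$. Then $\mathrm{cert}_K(U)\ge(1-o(1))n$, although $\mathrm{OPT}_K\le n^{1-c}$.*

## 6 Related Work

**Influence minimization.** Xie et al. [2] introduced dominator trees for IMIN. The bounds $D^L$ and $D^U$ are due to [1], and bounds that use one path per node are due to [3]. Reverse sampling [20] was applied to these bounds in [4, 5]. These papers analyze particular bounds. To our knowledge, the optimum over all sample-wise bounds had not been determined.

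**Epidemic control.** Sambaturu et al. [10] and Babay et al. [11] solve the path relaxation on sampled graphs and round it. For general graphs, [11] gives an $(O(n^{2/3}),O(n^{2/3}))$ bicriteria approximation. Hayrapetyan et al. [12] obtain constant bicriteria factors for deterministic networks, and the last claim of Proposition 5.1 is essentially their rounding. We know of no earlier polynomial bicriteria gap with independent edges.

**Techniques.** Theorem 3.2 combines classical threshold cuts with the comparison between (1) and the concave closure in [13]. Theorem 3.3 uses randomized doubling, as in [17]. The averaging in Theorem 3.4 is in the spirit of lower bounds for oblivious routing [18]. Algorithm 1 takes exponential prices from [14, 15] and its stopping rule from [16]. Amplification by nested series–parallel networks goes back to Moore and Shannon [19].

## 7 Conclusion

We determined the best sandwich for IMIN among bounds that hold sample by sample. Its lower half is the dominator bound. Its upper half comes from priced shortest paths and can be estimated by reverse sampling. It can be polynomially tighter than the existing certificates, and also polynomially far from what many more blockers achieve. We have not determined the best exponent in Theorem 5.2, where our $c$ is small, or the best constant in Theorem 3.3.

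## Appendix

**Proof of Theorem 3.1.** A nonnegative submodular function is subadditive. Let $b_1,\dots,b_q$ be the members of $B\cap R_\phi$ that are dominated by no other member of $B$. Their dominator subtrees $T_1,\dots,T_q$ are disjoint, and $D^L_\phi(B)=\sum_i|T_i|$.

Partition $B$ into $B_0=B\setminus R_\phi$ and the sets $B_i=B\cap T_i$. We have $D_\phi(B_0)=0$. Once $b_i$ is removed, the rest of $B_i$ is unreachable, so $D_\phi(B_i)=|T_i|$. Hence
$$L_\phi(B)\le\sum_{i=0}^qL_\phi(B_i)\le\sum_{i=0}^qD_\phi(B_i)=D^L_\phi(B).\qquad\square$$

**Lemma A.1.** *For every $\phi$ and $x\ge0$ there is a random set $X_\phi$ with $\Pr[b\in X_\phi]\le x(b)$ for all $b$, and*
$$\mathbb E\,D_\phi(X_\phi)\ge\sum_{v\in R_\phi}\min\{1,d^x_\phi(v)\}.$$

*Proof.* Write $d=d^x_\phi$, with $d=0$ on seeds. Draw $\tau$ uniformly from $[0,1)$ and let
$$X_\phi=\{b\in R_\phi:d(b)-x(b)\le\tau<d(b)\}.$$
The bound on $\Pr[b\in X_\phi]$ is immediate. Suppose $d(v)>\tau$. On any path to $v$, let $b$ be the first node with $d(b)>\tau$, and let $u$ precede it. Then $d(b)-x(b)\le d(u)\le\tau$, so $b\in X_\phi$. Thus $v$ is protected with probability at least $\min\{1,d(v)\}$. $\square$

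**Proof of Theorem 3.2.** Let $U$ be a sample-wise upper bound, and let $x\le1$ attain $F_k$. For every $\phi$ and $A$, Lemma A.1 and (1) give
$$\sum_{v\in R_\phi}\min\{1,d^x_\phi(v)\}\le\mathbb E\,U_\phi(X_\phi)\le U_\phi(A)+\sum_bx(b)\,U_\phi(b\mid A).$$
Average over $\phi$ and over $A\sim\mathcal A$. Since $0\le x\le1$ and $\sum_bx(b)\le k$, we have $\langle x,w\rangle\le\mathrm{Top}_k(w)$ for every $w\ge0$. This proves $F_k\le\mathrm{cert}_k(U)$.

For fixed $x$, minimizing separately for each pair $(\phi,v)$ gives
$$F(x)=\min_\pi\{a_\pi+\langle w_\pi,x\rangle\}.$$
Routings and feasible price vectors form polytopes, and this expression is affine in each argument. The minimax theorem gives $F_k=\min_\pi\{a_\pi+k\max_bw_\pi(b)\}$.

Take an optimal $\pi$. Let $a_{\pi,\phi}$ and $w_{\pi,\phi}$ be its two quantities conditioned on $\phi$. A node protected by $B$ is either given up or has its selected path met by $B$. So $U_\phi(B)=a_{\pi,\phi}+w_{\pi,\phi}(B)$ defines a sample-wise upper bound. Choosing $A=\emptyset$ shows that its certificate is at most $a_\pi+\mathrm{Top}_k(w_\pi)\le F_k$.

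Finally, give an arbitrary path to every node that $\pi$ gives up. The resulting path bound is at most $a_\pi+w_\pi(B)\le F_k$ for $|B|\le k$. $\square$

**Proof of Theorem 3.3.** For $\lambda>0$, let $\pi_\lambda$ minimize $a_\pi$ among routings whose loads are all at most $\lambda$. Call this minimum $a(\lambda)$. It is nonincreasing in $\lambda$.

Fix a pair $(\phi,v)$ with $\Pr[\phi]>0$, and let $f_\lambda$ be the probability that $\pi_\lambda$ selects a path for it. For $\lambda\ge n$ we have $f_\lambda=1$. Every path to $v$ contains $v$, so $\Pr[\phi]f_\lambda\le\lambda$, and $f_\lambda\to0$ as $\lambda\to0$.

Draw $u$ and $\xi$ independently and uniformly from $(0,1)$, and set $\lambda_j=e^{j+u}$ for $j\in\mathbb Z$. The *class* of the pair is the least $j$ with $f_{\lambda_j}>\xi$. Choose its path according to $\pi_{\lambda_j}$, conditioned on not giving up. This defines a path bound $U$ that does not depend on $k$.

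Condition on $u$. A pair has class $j$ with probability at most $f_{\lambda_j}$, so class $j$ puts load at most $\lambda_j$ on each node. A pair has class above $J$ with probability at most $1-f_{\lambda_J}$, so these classes contain at most $a(\lambda_J)$ nodes in expectation.

Now fix $k$, and write $F_k=a_\pi+k\lambda$ for an optimal routing $\pi$ with maximum load $\lambda$. If $\lambda=0$, then $F_k=\mathbb E|R_\phi|\ge U(B)$. Otherwise, let $J$ be least with $\lambda_J\ge\lambda$. Then $a(\lambda_J)\le a_\pi$ and $\mathbb E\lambda_J=(e-1)\lambda$. For $|B|\le k$,
$$U(B)\le a_\pi+k\,\mathbb E\sum_{j\le J}\lambda_j=a_\pi+k\,\frac e{e-1}\,\mathbb E\lambda_J=a_\pi+ek\lambda\le eF_k.\qquad\square$$

**Proof of Theorem 3.4.** The graph has a seed $s$, middle nodes $u_1,\dots,u_N$, and $N$ sinks. Every middle node points to every sink with probability 1. In the network $G_a$, the edge $(s,u_a)$ has probability 1, and every other edge $(s,u_i)$ has probability $q=\ln N/(N-1)$. A realization $\phi_T$ is determined by the set $T\ni a$ of indices of the reached middle nodes.

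All sinks are always reached, so $\mathrm{OPT}_k\ge k$. Route each sink through a uniformly random member of $T\setminus\{a\}$. If there is none, which has probability $(1-q)^{N-1}\le1/N$, route it through $u_a$. The loads are:

- exactly 1 on each sink;
- at most $1+N\cdot(1/N)=2$ on $u_a$;
- at most $q+N/(N-1)\le2$ on every other middle node.

By Theorem 3.2, $\mathrm{OPT}_k\le F_k\le2k$.

An oblivious rule uses the same function $U_{\phi_T}$ for every $a$. Blocking all reached middle nodes protects every sink, so subadditivity gives $\sum_{i\in T}U_{\phi_T}(\{u_i\})\ge N$.

Draw $a$ uniformly. For $a\in T$, the probability of $T$ in $G_a$ depends only on $|T|$. Given $T$, the index $a$ is therefore uniform in $T$. By Jensen's inequality,
$$\mathbb E\,U_{\phi_T}(\{u_a\})\ge\mathbb E\frac N{|T|}\ge\frac N{1+\ln N}.$$
For some $a$, the network $G_a$ thus has $\mathrm{cert}_k(U)\ge U(\{u_a\})\ge N/(1+\ln N)$. $\square$

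**Proof of Theorem 4.1.** Let $x_i$ be the prices in round $i$, and let $y_i\in[0,1]$ be the amount added to $Y$. Then $\mathbb E[y_i\mid\text{past}]=F(x_i)/n$.

Fix $x^*$ attaining $F_k$. Let $\xi_i=\min\{1,d^{x^*}_{\phi_i}(v_i)\}$ if $v_i\in R_{\phi_i}$, and $\xi_i=0$ otherwise. The $\xi_i$ are independent and identically distributed in $[0,1]$, with mean $\mu=F_k/n$. Put $\Lambda'=(1+\epsilon)(1+2\epsilon)\Lambda$.

*A deterministic bound.* Consider any time $t\le\theta$. Let $a$ count the rounds so far with $x_i(P_i)\ge1$, and let $w(b)$ count the updates of $z(b)$. Each updating round multiplies $Z$ by $1+\epsilon y_i/k$, and these rounds contribute $Y-a$ to $Y$. Hence, for every $b$,
$$w(b)\ln(1+\epsilon)\le\ln Z\le\ln n+\epsilon(Y-a)/k.$$
In an updating round, $\xi_i\le x^*(P_i)$. Using $\ln(1+\epsilon)\ge\epsilon/(1+\epsilon)$, we get
$$\sum_{i\le t}\xi_i\le a+k\max_bw(b)\le(1+\epsilon)\Big(Y+\frac{k\ln n}\epsilon\Big)\le\Lambda'. \tag{3}$$
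The last step uses $Y\le\Lambda+1\le(1+\epsilon)\Lambda$ and $k\ln n/\epsilon\le\epsilon\Lambda$.

*Running time.* By (3), the algorithm stops before the partial sums of the $\xi_i$ exceed $\Lambda'$. Wald's identity gives $\mathbb E\theta\le(\Lambda'+1)/\mu$. Prices are read from $z$ and $Z$ on demand, so a round costs $O(\log n)$ times the size of its reverse search. A second application of Wald's identity gives the time bound. No sample is kept after its round.

*The output is large enough.* Let $\theta_1$ be the least integer above $\Lambda'/((1-\epsilon)\mu)$. If $\theta\ge\theta_1$, then (3) gives $\sum_{i\le\theta_1}\xi_i<(1-\epsilon)\mu\theta_1$. By the Chernoff bound, this has probability at most $e^{-\epsilon^2\Lambda/2}\le\delta/2$. Otherwise $\theta\le\Lambda'/((1-\epsilon)\mu)$, which says that $F_k\le C$.

*The output is small enough.* Let $Y_t=\sum_{i\le t}y_i$ and $\nu_t=\sum_{i\le t}F(x_i)/n$. Since $(1+\epsilon)^y\le1+\epsilon y$ on $[0,1]$, the process $(1+\epsilon)^{Y_t}e^{-\epsilon\nu_t}$ is a nonnegative supermartingale starting at 1. With probability at least $1-\delta/2$, its value at time $\theta$ is at most $2/\delta$. In that case,
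$$\nu_\theta\ge\frac{\Lambda\ln(1+\epsilon)-\ln(2/\delta)}\epsilon\ge\Lambda\Big(1-\frac\epsilon2-\frac\epsilon4\Big)\ge\frac\Lambda{1+\epsilon}.$$
By concavity, $F(\bar x)\ge n\nu_\theta/\theta$. For $\epsilon\le1/10$ we conclude that
$$C\le\frac{(1+\epsilon)^2(1+2\epsilon)}{1-\epsilon}F(\bar x)\le(1+7\epsilon)F(\bar x).\qquad\square$$

**Proof of Proposition 5.1.** Let $B$ be a random set with $\mathbb E|B|\le k$, and let $x$ be its vector of marginals. By (1),
$$\mathbb E\,D(B)\le U(A)+\sum_bx(b)U(b\mid A)$$
for every $A$. Averaging over $A$ gives $\overline{\mathrm{OPT}}_k\le\mathrm{cert}_k(U)$.

The envelope is concave, nondecreasing and nonnegative, so it has a supporting line $j\mapsto\alpha+\lambda j$ at $k$ with $\alpha,\lambda\ge0$. The function $U(B)=\alpha+\lambda|B|$ is at least $D$ and attains equality.

If there is only one realization, Lemma A.1 gives $F_k\le\overline{\mathrm{OPT}}_k$. The reverse inequality follows from the first claim and Theorem 3.2. $\square$

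**Proof of Lemma 5.3.** *(F).* Use the prices of $H$, multiplied by $8/r$, in each of the $rM$ copies. Their total is at most $8Ma$.

Call a cell *expensive* if its coin is closed and every path across its copy of $H$ costs at least $8/r$. Cells are expensive independently, each with probability at least $0.495$. Crossing a chain with at least $r/8$ expensive cells costs at least 1. By Hoeffding's inequality and a union bound, the probability that some chain has fewer is at most
$$Me^{-2r(0.495-0.125)^2}\le2e^{0.23r-0.2738r}\le2e^{-0.04r}.$$

*(R).* Remove fewer than $rMb/8$ switches. Call a cell *damaged* if it loses at least $b$ of them. Fewer than $rM/8$ cells are damaged, so at least $M/2$ chains have fewer than $r/4$ damaged cells.

A damaged cell is crossed by its coin with probability $0.49$. Any other cell is crossed with probability at least $0.99$. Each of these chains therefore connects the terminals with probability at least
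$$0.49^{r/4}\,0.99^r\ge e^{-0.19r}.$$
The chains are independent, so all fail with probability at most $\exp(-e^{0.04r}/2)\le2e^{-0.04r}$. $\square$

**Proof of Theorem 5.2.** We may treat each undirected edge as one random edge that is live in both directions. Indeed, Dijkstra's algorithm from the seed needs only the direction leaving the endpoint that it settles first. So the law of the reached set and of the distances is unchanged, for any fixed prices and blockers.

*The gadget.* Fix a large integer $h$. Starting from one switch, apply $J_{140}$ a total of $h$ times, and then apply $J_h$ once. Lemma 5.3 applies at every step because $2e^{-5.6}<0.01$. Each application of $J_r$ multiplies $b/a$ by $r/64$. The result has type $(a,b,\eta)$, where $a$ is an integer and
$$b>2^ha,\qquad\eta=2e^{-0.04h}.$$
If it has $m$ edges, then $2^h\le m\le e^{O(h)}$ with an absolute implied constant. Also $b\le m$, by induction.

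*The network.* Let $\ell$ be least with $p^\ell\le1/(100(m+1))$. Let $Q$ be greatest with $1-(1-p^\ell)^Q\le1/2$. Then $50m\le Q\le p^{-\ell}=O(m)$, where constants may now depend on $p$. Make the following replacements.

- Each gadget node becomes a clique on $Q$ nodes. The exception is the second terminal, which becomes a clique $W$ on $m^3$ nodes.
- Each switch becomes one node, adjacent to the first $Q$ nodes of the cliques at both of its ends.
- Each coin becomes $Q$ new paths with $\ell$ edges. The $i$-th path joins the $i$-th nodes of the two cliques.

The seed is a node in the clique of the first terminal. There are $n_0=O(m^2\log m)$ nodes outside $W$, and $n=m^3+n_0$. Set $k=a$.

*Blockers protect few nodes.* Fix $B$ with $|B|<b\le m$. Call a coin open if one of its paths is live and avoids $B$, endpoints included. The set $B$ meets at most $m$ paths of each coin. So coins are open independently, each with probability at least
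$$1-(1-p^\ell)^{Q+1}-(m+1)p^\ell\ge0.49.$$

Every clique keeps at least $49m$ unblocked nodes. Consider the event that any two unblocked nodes of a clique have live edges to a common unblocked node of that clique, and that every unblocked switch node has a live edge to an unblocked node in each of its two cliques. This event fails with probability at most
$$\zeta=n^2(1-p^2)^{49m-2}+2m(1-p)^{49m}=e^{-\Omega(m)}.$$
By (R) and monotonicity, all of $W\setminus B$ is reached with probability at least $1-\eta-\zeta$. Hence
$$D(B)\le n_0+m+(\eta+\zeta)n. \tag{4}$$

*Prices cover most nodes.* Put the prices from (F) on the switch nodes and price 0 elsewhere. With no blockers, each coin is open with probability at most $1/2$. Contracting the cliques turns a live path from the seed to $W$ into a walk of the same price along switches and open coins. So with probability at least $1-\eta$, every such path costs at least 1. The case $B=\emptyset$ above shows that all of $W$ is reached with probability at least $1-\eta-\zeta$. Therefore
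$$F_k\ge n-n_0-(2\eta+\zeta)n. \tag{5}$$

For large $h$ we have $n\le2m^3$. So there is an absolute constant $c>0$ such that, for all large $h$, $n^c\le2^h$ and the error terms in (4) and (5) are at most $n^{1-c}$. Since $n^ck\le2^ha<b$, inequality (4) covers every $B$ with $|B|\le n^ck$. $\square$

**Proof of Corollary 5.4.** Let $x$ attain $F_k$. Given $\Phi$, let $X$ be the union of the sets $X_{\phi_i}$ from Lemma A.1. Its marginals are at most $x'=\min\{1,tx\}$. This vector does not depend on $\Phi$, and its total is at most $tk\le K$.

By Markov's inequality, $\Pr[|X|>K]\le tk/K\le n^{-c/4}$. Since each $D_{\phi_i}$ is monotone and at most $n$, and $U_\Phi\ge0$,
$$\mathbb E\,U_\Phi(X)\ge F_k-n^{1-c/4}.$$
By (1), the left side is at most $U(A)+\sum_bx'(b)U(b\mid A)$ for every $A$. Averaging over $A$ gives $\mathrm{cert}_K(U)\ge F_k-n^{1-c/4}=(1-o(1))n$. Finally, $K\le n^ck$ for large $n$, so Theorem 5.2 gives $\mathrm{OPT}_K\le n^{1-c}$. $\square$
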